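# Speedup Anomalies of Batch Cutting in Norm-Minimization-Based Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch-cutting variant of the norm-minimization algorithm for convex vector optimization cuts off the $K$ farthest vertices of the outer approximation in each iteration. We ask whether a larger batch can increase the number of iterations, and by how much. With $q=2$ objectives it cannot. For every $q\ge3$ and any two batch sizes, either one can stop after a bounded number of iterations while the other needs arbitrarily many. In particular, one cut per iteration can beat cutting all vertices by an unbounded factor. For $q\ge4$ the effect is polynomial. A problem that one finite batch size solves exactly in $k$ iterations can take $\Omega(k^{\lfloor q/2\rfloor})$ iterations with any other prescribed finite batch size, larger or smaller. We prove a matching upper bound, which extends to all convex problems and positive tolerances up to a polylogarithmic factor. The examples are multi-objective linear programs with the componentwise order, and they work for every tie-breaking rule.

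## 1. Introduction

The algorithm of Ararat, Ulus and Umer [3, 4] approximates a compact slice $A$ of the upper image of a convex vector optimization problem (CVOP) by polytopes $P_0\supseteq P_1\supseteq\cdots\supseteq A$. For every vertex $v$ of $P_k$ it computes
$$y^v:=\arg\min_{y\in A}\|y-v\|,\qquad z^v:=y^v-v,\tag{1}$$
and it cuts off a vertex with the largest $\|z^v\|$. Alshahrani [1] proposed cutting off the $K$ farthest vertices at once.

The known guarantees do not distinguish the two algorithms. With $q$ objectives, the error after $k$ iterations is $O(k^{2/(1-q)})$ for a single cut [2, 4], and the same rate holds for batches [1, Theorem 7].

Yet these bounds do not compare two runs on the same problem. Let $k_K$ be the number of iterations with batch size $K$. The speedup model of [1, Proposition 10] is built on the reduction factor $\rho=k_1/k_K$ and takes $\rho\ge1$ as given. This is plausible, since every batch contains the cut at the farthest vertex. The experiments in [1] with $K=5$ give $\rho$ between about 2.7 and 5, which suggests $1\le\rho\le K$.

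In this paper we determine how far these two inequalities can fail.

- For $q=2$ both hold (Proposition 4).
- For $q\ge3$ both can fail by unbounded factors. One batch size can stop after $O(1)$ iterations while another needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, where $\varepsilon$ is the tolerance (Theorem 10).
- For $q\ge4$, changing the batch size in either direction can turn $k$ iterations into $\Omega(k^{\lfloor q/2\rfloor})$, at a tolerance polynomial in $1/k$ (Theorem 11). The exponent is optimal (Theorem 5 and Corollary 12).

Anomalies of parallel algorithms were found by Graham [8] in scheduling and by Lai and Sahni [9] in branch-and-bound. Birge and Louveaux [6] note that the multicut L-shaped method can take more iterations than the single-cut method. Shah, Dey and Molinaro [12] show that one added cut can enlarge a strong branching tree exponentially. We know of no earlier result of this kind for outer approximation in vector optimization.

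Several ingredients come from earlier work. The planar case uses the recursive structure familiar from sandwich algorithms [11]. The upper bound combines the separation of successive cuts, as in [4], with a packing argument of Macbeath-region type, as in [5]. The curve in Theorem 10 is modelled on the lower bound of Daskalakis, Diakonikolas and Yannakakis [7] for the Chord algorithm. Theorem 11 uses the classical fact that products of polygons have few facets and many vertices.

Section 2 fixes the setting, and Section 3 proves the upper bounds. Section 4 constructs a problem whose first iterations detect the batch size. Section 5 derives the anomalies from it, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm. We study the problem
$$\min\ \Gamma(x)\quad\text{with respect to }\le_C\quad\text{subject to }x\in X.\tag{P}$$

**Assumption 1 (Standing hypotheses).** The cone $C\subset\mathbb R^q$ is polyhedral, solid and pointed. The set $X$ is compact and convex with nonempty interior. The map $\Gamma:X\to\mathbb R^q$ is continuous and $C$-convex.

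The upper image is $\mathcal P=\Gamma(X)+C$. We use the initialization of [4, Section 4]. The slice is $A=\mathcal P\cap S$, where the halfspace $S$ contains $\Gamma(X)$ in its interior and its normal is the sum of the unit generators of the dual cone. The polytope $P_0$ is the intersection of $S$ with the supporting halfspaces of $\mathcal P$ whose normals are those generators.

For $v\notin A$ let $w^v=z^v/\|z^v\|$. The *cut* at $v$ is $H^v=\{y:\langle w^v,y-y^v\rangle\ge0\}$. Given $\varepsilon\ge0$ and $K\in\{1,2,\dots,\infty\}$, iteration $k=0,1,\dots$ of [1, Algorithm 2] proceeds as follows.

1. Solve (1) at all vertices of $P_k$. Call $v$ *eligible* if $\|z^v\|>\varepsilon$.
2. If no vertex is eligible, return $P_k$.
3. Select the $K$ eligible vertices farthest from $A$, or all of them if there are fewer. Intersect $P_k$ with their cuts to obtain $P_{k+1}$.

We write $k_K(\varepsilon)$ for the index of the returned polytope. All our statements hold however ties are broken. The distance to $A$ is convex, so a run stops exactly when every point of $P_k$ is within $\varepsilon$ of $A$.

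We need a standard consequence of McMullen's theorem [10]. It follows by pulling the vertices of the polar polytope, which makes it simplicial without decreasing its number of flags.

**Proposition 2 (Upper bound theorem).** *The barycentric subdivision of the boundary of a $q$-polytope with $F$ facets has $O_q(F^{\lfloor q/2\rfloor})$ simplices. In particular, the polytope has $O_q(F^{\lfloor q/2\rfloor})$ faces.*

Our examples have the following form. A *covering system* is a finite set $\mathcal L$ of affine functions on $\mathbb R^q$, called constraints, consisting of the coordinate functions and of functions with strictly positive gradient. It defines the polyhedron $\mathcal P=\{y:\ell(y)\ge0\text{ for all }\ell\in\mathcal L\}$.

**Lemma 3 (Cuts of covering systems).** *Let $v\notin\mathcal P$, and let $v+z$ be its nearest point in $\mathcal P$. Then $z=\sum\theta_\ell\nabla\ell$ with $\theta_\ell>0$, where the sum involves only constraints that are violated at $v$ and active at $v+z$. Moreover, $\langle z,y-v-z\rangle=\sum\theta_\ell\,\ell(y)$ for all $y$.*

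*Proof.* The optimality conditions give such a sum over active constraints, and the identity follows. All gradients are nonnegative, so $\ell(v)=-\langle\nabla\ell,z\rangle\le-\theta_\ell\|\nabla\ell\|^2<0$ for each $\ell$ in the sum. ∎

Choose $\beta>0$ so that all constraints other than the coordinates are positive on $\{y\ge0:\langle\mathbf 1,y\rangle\ge\beta\}$. Then $\mathcal P$ is the upper image of the multi-objective linear program with
$$C=\mathbb R^q_+,\qquad \Gamma(x)=x,\qquad X=\{x\in\mathcal P:\langle\mathbf 1,x\rangle\le\beta\},$$
and $P_0=\mathbb R^q_+\cap S$. By Lemma 3, the nearest point in $\mathcal P$ of any $v\in\mathbb R^q_+\setminus\mathcal P$ lies in $X$. The points of $P_0$ on the boundary of $S$ lie in $A$. For covering systems we may therefore ignore $S$ and start the algorithm from the orthant.

## 3. Limits on the effect of the batch size

With two objectives, the batch size changes only the order in which the cuts are made.

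**Proposition 4 (Two objectives).** *Under Assumption 1, let $q=2$, $\varepsilon>0$ and $K<\infty$. Then $k_1(\varepsilon)/K\le k_K(\varepsilon)\le k_1(\varepsilon)$.*

*Proof.* Every edge of $P_0$ touches $A$. Suppose that the same holds for $P_k$, and fix a contact point on each edge. The cut at an eligible vertex $v$ removes a boundary arc that contains $v$ and no contact point. Hence it affects no other eligible vertex, and arcs removed at different vertices are disjoint. The new edge contains $y^v$, so every edge of $P_{k+1}$ touches $A$.

The two vertices that replace $v$ depend only on $v$ and its two edge lines. The eligible vertices thus form a forest that does not depend on $K$. Every run selects each member of this forest exactly once, and each iteration selects between 1 and $K$ members. ∎

In higher dimensions, a short run still shows that $A$ is close to a polytope with few facets. This limits the length of every other run.

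**Theorem 5 (Comparison of batch sizes).** *Under Assumption 1, let $P_0$ have $F_0$ facets and diameter $\Delta$. Let $K$ be finite and $K'$ arbitrary. There is a constant $c_q$, depending only on $q$, such that*
$$k_{K'}(0)\le c_q\bigl(F_0+Kk_K(0)\bigr)^{\lfloor q/2\rfloor}$$
*and, for every $\varepsilon>0$,*
$$k_{K'}(\varepsilon)\le c_q\bigl(F_0+Kk_K(\varepsilon)\bigr)^{\lfloor q/2\rfloor}\log^{q-1}(2+\Delta/\varepsilon).$$

*Proof.* We may assume that the run with batch size $K$ stops. It returns a polytope $Q$ with at most $F_0+Kk_K(\varepsilon)$ facets.

*Step 1: Separation.* Choose one selected vertex in each iteration $k$ of the other run. Let $y_k$, $w_k$ and $d_k>\varepsilon$ be its nearest point, cut normal and distance. For $i<j$ the vertex $y_j-d_jw_j$ satisfies the cut of iteration $i$, so
$$\langle w_i,y_j-y_i\rangle\ge d_j\langle w_i,w_j\rangle.\tag{2}$$
Partition the unit sphere into $O_q(1)$ regions, within each of which inner products are at least $1/2$.

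*Step 2: Zero tolerance.* Here $A=Q$. If $y_i$ and $y_j$ lie in the relative interior of the same face, the left side of (2) vanishes. Then $w_i$ and $w_j$ lie in different regions. Proposition 2 gives the first bound.

*Step 3: Labels for positive tolerance.* Choose $s_k\in[0,\varepsilon]$ with $b_k:=y_k-s_kw_k\in\partial Q$. Triangulate $\partial Q$ as in Proposition 2. Let $\lambda^k\in\mathbb R^q$ be the barycentric coordinates of $b_k$ in a $(q-1)$-simplex containing it. Put $\theta=\varepsilon/(q\Delta)$ and $\kappa=1/(12q)$. Label iteration $k$ by

- the region containing $w_k$ and the half of $[0,\varepsilon]$ containing $s_k$;
- the simplex and the index of a largest coordinate of $\lambda^k$;
- the integers $\lfloor\log_{1+\kappa}(1+\lambda^k_l/\theta)\rfloor$ for the other $q-1$ indices $l$.

The number of labels is within the claimed bound. It remains to show that no label repeats.

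*Step 4: Distinctness.* Suppose that $i<j$ have the same label. By (2),
$$\langle w_i,b_j-b_i\rangle\ge\tfrac12(d_j-s_j)+s_i\ge\varepsilon/4.$$
The point $b=b_i+12(b_i-b_j)$ therefore satisfies $\langle w_i,b-y_i\rangle\le-3\varepsilon$, so its distance to $A$ is at least $3\varepsilon$.

On the other hand, $|\lambda^i_l-\lambda^j_l|\le\kappa(\lambda^i_l+\theta)$ for the $q-1$ recorded coordinates. The remaining coordinate is at least $1/q$ and differs by at most $\kappa(1+q\theta)$. Hence all barycentric coordinates of $b$ are at least $-\theta$. So $b$ is within $q\theta\Delta=\varepsilon$ of $Q$ and within $2\varepsilon$ of $A$, a contradiction. ∎

## 4. A problem that detects the batch size

Fix $q\ge3$, an integer $1\le m\le q/2$ and two batch sizes $T<T'$. We allow $T'=\infty$ only if $m=1$.

We first build a covering system, called the *frame*, in which the two runs meet $m$ designated facets at different points. We then bend these facets slightly, so that the two runs learn different parts of them.

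### 4.1 The frame

A covering system is *simple* if at most $q$ constraints are active at any feasible point. Let $u$ be a vertex of such a system. The normalized sum $n_u$ of the gradients of its $q$ active constraints is strictly positive. To *truncate* $u$ at depth $d_u>0$ is to add the constraint
$$\ell_u(y)=\langle n_u,y-u\rangle-d_u.$$
The *cap* of $u$ is the simplex on which those $q$ constraints hold and $\ell_u\le0$. We write $\hat u=u+d_un_u$.

For small $d_u$ the system stays simple, and $u$ is replaced by $q$ vertices, its *children*. Each child is obtained by exchanging one active constraint of $u$, which can be chosen freely, for $\ell_u$. Repeated truncation of the orthant thus produces a tree rooted at $0$. We call the truncated vertices *nodes*. The *level* of a node is its distance from the root in this tree.

Let $M=T'$ if $T'$ is finite and $M=T$ otherwise, and put $D=M+T+1$. The frame is built in three steps. Each depth, and the number $\tau$ below, is chosen sufficiently small in terms of all earlier choices.

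1. **Scheduled nodes.** Truncate along a path $0=o_0,o_1,\dots,o_{D+m}$. For $M<k<M+T$, also truncate along a path that starts at a second child of $o_k$ and ends at level $D+m$. Write
$$h=o_{D-1},\qquad u_i=o_{D+i},\qquad \ell_i=\ell_{u_i},\qquad n_i=n_{u_i}\qquad(1\le i\le m).$$
Choose the main path so that $\ell_h$ is active at $o_D,\dots,o_{D+m}$ and $\ell_1,\dots,\ell_{i-1}$ are active at $u_i$. This is possible because $m<q$.

2. **A tilted constraint.** The point $\hat h$ lies in the relative interior of the simplex $\Sigma$ spanned by the $q\ge3$ children of $h$. So there is an affine function $a$ that is positive at $\hat h$, nonzero at every child of $h$, and negative at $o_D$ and at one further child. Fix $a$ as soon as $h$ is truncated, and keep the caps of $o_D,\dots,o_{D+m}$ inside $\{a<0\}$. After Step 1, add the constraint $g=\ell_h+\tau a$ with $\tau>0$.

3. **Filler nodes.** Truncate along a complete binary tree that starts at a second child of $0$ and ends at level $D+m+2$. Keep its caps inside the region where $\ell_1,\dots,\ell_m$ are positive. These nodes will occupy spare places in the batch.

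Each level contains at most $T$ scheduled nodes. Levels $0,\dots,M$ contain exactly one, and levels $D,\dots,D+m$ contain exactly $T$.

Let $Q$ be the polyhedron of the frame. A *stage* is a subsystem consisting of the coordinates, the constraints of a set $J$ of nodes closed under taking ancestors, and possibly $g$ if $h\in J$.

A point $v$ *exposes* a frame constraint $\ell$ if $\ell(v)<0$ and the orthogonal projection of $v$ onto $\{\ell=0\}$ satisfies all other frame constraints strictly. This projection is then the nearest point in $Q$, and the cut at $v$ is $\{\ell\ge0\}$.

**Lemma 6 (Vertices of a stage).** *Every stage is simple. Its vertices outside $Q$ are the following.*

*(i) There is one vertex for each node $u\notin J$ whose proper ancestors lie in $J$, and it exposes $\ell_u$. This vertex is $u$ itself, unless $g$ is present and $\ell_h(u)=0$. In that case it is the point $u'\ne u$ where $\{g=0\}$ meets the edge that leaves $\{\ell_h=0\}$ at $u$.*

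*(ii) If $h\in J$ and $g$ is absent, there is also a nonempty set of vertices that expose $g$.*

*In order of decreasing distance from $Q$, the vertices for scheduled nodes come first, then those in (ii), and then the filler nodes.*

*Proof.* Consider Step 1 and use induction on the number of truncations. A node $u$ about to be truncated is a vertex, with the same active constraints, of each of the finitely many stages that contain its ancestors. A small depth replaces it by its children in all of them and preserves simplicity. The point $\hat u$ satisfies all earlier constraints strictly, since $n_u>0$. It is not a vertex, so later caps can be made to miss it. Hence $u$ exposes $\ell_u$, at distance $d_u$. Children that are never truncated satisfy all constraints of Step 1.

Now add $g$ to a stage containing $h$. For small $\tau$, the function $g$ vanishes at no vertex, so the system stays simple. It removes exactly the vertices with $\ell_h=0$ and $a<0$. Each is replaced by a point at distance $O(\tau)$ on the edge leaving $\{\ell_h=0\}$. If the removed vertex is not a node, this new point satisfies all constraints of Step 1. The other new vertices lie in $\Sigma\cap\{a=0\}$. They too satisfy all constraints of Step 1, because those constraints remove from $\Sigma$ only points in the caps of $o_D,\dots,o_{D+m}$.

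We have $g(\hat h)=\tau a(\hat h)>0$, and $\ell_h(\hat u)>0$ for $u\ne h$. So for small $\tau$ every scheduled node, displaced or not, exposes its own constraint at distance $d_u+O(\tau)$. A removed vertex that is not a node violates only $g$. It exposes $g$ at distance $O(\tau)$, since $\nabla g>0$. The further child of $h$ with $a<0$ is such a vertex.

Finally, the argument for Step 1 applies to the filler nodes. We take their depths smaller than all the distances above. ∎

### 4.2 Coordinates on the designated facets

We call the frame constraints other than $\ell_1,\dots,\ell_m$ *ordinary*.

The projections of $u_i$ and $u_i'$ onto $\{\ell_i=0\}$ are distinct. Indeed, $n_i$ strictly increases every constraint, so it is parallel to no edge. Declare either one of the two runs to be the *seeded* run. If it is the run with batch size $T$, let $f_i$ be the projection of $u_i$ and $f_i'$ that of $u_i'$. Otherwise exchange the two names.

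**Lemma 7 (Generic coordinates).** *There are affine functions $x_1,\dots,x_m$ on $\mathbb R^q$ and a constant $c>0$ with the following properties.*

*(i) $x_i(f_i)=0$ and $|x_i(f_i')|\ge1$ for all $i$.*

*(ii) No point of $Z:=Q\cap\bigcup_i\{\ell_i=0\}$ satisfies more than $q$ of the conditions $\ell=0$ (for $\ell$ a frame constraint) and $|x_j|\le1$ (for $1\le j\le m$).*

*(iii) The map $(x_1,\dots,x_m,\ell_1,\dots,\ell_m)$ takes every value in $[-1,1]^m\times[-c,c]^m$ at some point that satisfies all ordinary constraints.*

*Proof.* The face $\{\ell_1=\dots=\ell_m=0\}$ of $Q$ contains the child of $u_m$ that drops $\ell_h$. By simplicity, $n_1,\dots,n_m$ are linearly independent, and the face has a point $p$ at which all ordinary constraints are strict. If $m=1$, take $p=f_1$.

Since $2m\le q$, we can choose $x_1,\dots,x_m$ vanishing at $p$ so that the $2m$ functions $x_i,\ell_i$ have independent gradients. If $m\ge2$, subtract from $x_i$ a multiple of some $\ell_j$ with $j\ne i$, so that $x_i(f_i)=0$. This is possible because $\ell_j(f_i)>0$. Independence and the existence of a common zero near $p$ survive small perturbations.

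We now perturb $x_1,\dots,x_m$ in turn, keeping $x_i(f_i)=0$. Suppose that at most $q$ functions among the frame constraints and $x_1,\dots,x_{i-1}$ vanish at any point of $Q$. Then exactly $q$ vanish at only finitely many points of $Q$. Otherwise some $q$ of them would vanish on a line meeting $Q$, and one more would vanish where that line leaves $Q$. The point $f_i$ is not one of these points, since at most $m<q$ of the functions vanish there. So a generic perturbation makes $x_i$ nonzero at all of them and at $f_i'$, and the induction continues.

Finally, multiply all $x_i$ by a large constant. This gives (i) and (iii), and it gives (ii) because $Z$ is compact. ∎

### 4.3 Bending the designated facets

For each $i$ let $\phi_i=\max_t\phi_{i,t}$ be a maximum of finitely many affine functions of one variable, called *pieces*. Each piece is maximal on a nondegenerate closed interval, its *cell*. The two pieces with unbounded cells are the *end pieces*.

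The functions $\phi_i$ depend on a parameter $N\to\infty$, while the frame and the $x_i$ stay fixed. We require numbers $\sigma$ and $\omega\le1/2$ with $\sigma=o(\omega)$ such that:

- all coefficients of all pieces are $O(\sigma)$;
- all breakpoints of $\phi_i$ lie in $[-1/2,1/2]$;
- the cell of one piece of $\phi_i$, called the *seed*, contains $[-\omega,\omega]$.

Replace each $\ell_i$ in the frame by the family of constraints
$$\ell_{i,t}(y)=\ell_i(y)-\phi_{i,t}(x_i(y)),\qquad\text{with}\quad\nabla\ell_{i,t}=n_i+O(\sigma).\tag{3}$$
We also call these constraints pieces. For large $N$ the result is a covering system. We denote its polyhedron by $\mathcal P$. The number $\beta$ of Section 2 can be taken independent of $N$, so $\mathbb R^q_+\setminus\mathcal P$ stays in a fixed bounded set.

From now on $N$ is large and $\varepsilon=o(1)$. Implied constants depend only on $q$, $m$, $T$ and $T'$.

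Call a polyhedron *standard* if it is defined by all ordinary constraints other than those of filler nodes, an ancestor-closed set of filler constraints, and a nonempty set of *known* pieces from each family.

**Lemma 8 (The first pieces).** *On $\mathcal P$, each of the two runs reaches, after $O(1)$ iterations, a standard polyhedron with exactly one known piece in each family. These pieces are the seeds in the seeded run and end pieces in the other run.*

*Proof.* *Step 1: The runs on the frame.* By Lemma 6, both runs select the vertices of all scheduled nodes of level $k$ in iteration $k$. Vertices exposing $g$ first appear in iteration $D$.

The run with batch size $T'$ has room for one of them, so it adds $g$ in iteration $D$. It therefore selects $u_i'$ in iteration $D+i$. In the run with batch size $T$, the scheduled nodes fill the batch in iterations $D,\dots,D+m$. This run selects $u_i$ in iteration $D+i$, and it adds $g$ in iteration $D+m+1$.

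If the batch size is at least 2, each of the iterations $1,\dots,M$ selects a filler node. Through iteration $D+m+1$, every selected filler node is replaced by two others. So at least $M$ filler nodes are vertices in each of the iterations $M+1,\dots,D+m+1$.

*Step 2: Perturbation.* We show inductively that this description also holds on $\mathcal P$. While at most one piece per family is known, the current polyhedron is an $O(\sigma)$ perturbation of a stage. By simplicity, its vertices correspond to those of the stage and differ from them by $O(\sigma)$.

Consider a vertex corresponding to one outside $Q$. If the latter exposes an ordinary constraint, the cut is unchanged, because the inequalities in the definition are strict. Otherwise the latter is $u_i$ or $u_i'$. The projection onto any hyperplane $\{\ell_{i,t}=0\}$ is then within $O(\sigma)$ of $f_i$ in the seeded run, and of $f_i'$ in the other run. By Lemma 7(i), its coordinate $x_i$ lies in the cell of the seed in the first case, and in the cell of an end piece in the second. For that piece the projection belongs to $\mathcal P$, so the piece is the cut. In all cases the distance changes by $O(\sigma)$, and the order in Lemma 6 is preserved.

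A vertex corresponding to one in $Q$ has distance $O(\sigma)$. Before iteration $D+2$ no piece is known, and such a vertex lies in $\mathcal P$ because all absent frame constraints are strict there. For a finite batch size it is not selected in iterations $D+2,\dots,D+m+1$ either. If the batch size is at least 2, it is preceded by $M$ filler nodes. If the batch size is 1, it is preceded by a scheduled node or by a vertex whose cut is $g$.

The claim thus holds after iteration $D+m+1$. For the infinite batch size we have $m=1$, and the claim holds after iteration $D+1$. ∎

The rest of each run is governed by the functions $\phi_i$. Define the *error* of family $i$ at $v$ by
$$e_i(v)=\max\{0,\ \phi_i(x_i(v))-\ell_i(v)\}.$$
If $v$ satisfies the ordinary constraints, then
$$(1-o(1))\max_ie_i(v)\le\operatorname{dist}(v,\mathcal P)\le(1+o(1))\sum_ie_i(v).\tag{4}$$
The lower bound follows from (3). For the upper bound, move from $v$ along $\sum_ie_i(v)n_i$.

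**Lemma 9 (Later vertices).** *Let $P$ be standard, let $\psi_i$ be the maximum of the known pieces of $\phi_i$, and let $v$ be a vertex of $P$.*

*(i) If $v$ violates an ordinary constraint, it is a filler node and its cut is its own constraint. This remains true after adding to $P$ any nonnegative combinations of pieces.*

*(ii) If $e_i(v)>0$, then $e_i(v)=(\phi_i-\psi_i)(x_i(v))$. Moreover, either $x_i(v)$ is a breakpoint of $\psi_i$, or $1<|x_i(v)|=O(1)$.*

*(iii) Suppose that $e_i(v)>0$, that $e_j(v)=o(e_i(v))$ for $j\ne i$, and that the cell of piece $t$ contains the $\omega$-neighborhood of $x_i(v)$. Then the cut at $v$ is $\{\ell_{i,t}\ge0\}$.*

*(iv) For every $\bar x\in[-1,1]^m$, some point of $P$ satisfies all ordinary constraints and has $x_i=\bar x_i$ and $\ell_i=\psi_i(\bar x_i)$ for all $i$.*

*Proof.* (i) Take a violated filler constraint of least level. Then $v$ lies in the corresponding cap, where all pieces are positive. Near $v$, the polyhedron therefore coincides with a stage, and Lemma 6 applies.

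(ii) By (i), $v$ satisfies all ordinary constraints. The constraints active at $v$ have rank $q$, and each family contributes rank at most 2. One active piece of family $j$ implies $\ell_j(v)=O(\sigma)$. Two active pieces also imply that $x_j(v)$ is a breakpoint of $\psi_j$. In that case $|x_j(v)|\le1/2$, because every cell meets $[-1/2,1/2]$. Thus the active constraints account for at least $q$ of the conditions in Lemma 7(ii), up to errors $O(\sigma)$.

Since $\psi_i(x_i(v))\le\ell_i(v)<\phi_i(x_i(v))$, we have $\ell_i(v)=O(\sigma)$. If no known piece of family $i$ is active, or if exactly one is active and $|x_i(v)|\le1$, then a further condition holds. If this happened for arbitrarily large $N$, a limit point of these vertices would lie in $Z$ and contradict Lemma 7(ii).

(iii) Project $v$ onto $\{\ell_{i,t}=0\}$. The displacement is $e_i(v)(n_i+o(1))$. It changes $x_i$ by $O(\sigma)\le\omega$, so all pieces of family $i$ hold at the projection. Each piece of another family $j$ increases by $e_i(v)(\langle n_i,n_j\rangle+o(1))\ge e_j(v)$, since $\langle n_i,n_j\rangle>0$. No ordinary constraint decreases. Hence the projection lies in $\mathcal P$.

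(iv) This follows from Lemma 7(iii), since $\psi_i(\bar x_i)=O(\sigma)$. ∎

## 5. Anomalies

We now choose the functions $\phi_i$. In the first construction, knowing the seed shortens the run. In the second, it lengthens the run.

### 5.1 Unbounded anomalies with three or more objectives

**Theorem 10 (Unbounded anomalies).** *Let $q\ge3$, and let $K\ne K'$ belong to $\{1,2,\dots,\infty\}$. There is a constant $c$ such that, for every large $N$, some multi-objective linear program with $C=\mathbb R^q_+$, $\Gamma(x)=x$ and $X\subseteq[0,c]^q$ satisfies*
$$k_K(\varepsilon)\le c\quad\text{and}\quad k_{K'}(\varepsilon)\ge N\qquad\text{for }\varepsilon=2(20N)^{-3N}.$$

*Proof.* Use Section 4 with $m=1$ and $\{T,T'\}=\{K,K'\}$. Let the run with batch size $K$ be seeded.

*Step 1: The pieces.* Put $B=20N$, $\alpha_t=B^{N-t}$ and $\mu=B^{-3N}$, so that $\varepsilon=2\mu$. Let $\phi_{1,t}(x)=\mu\,p_t(\xi)$, where $\xi=x+\tfrac12$ and
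$$p_t(\xi)=1-\frac tN-\alpha_t\xi\quad(0\le t<N),\qquad p_N(\xi)=0,\qquad p_{N+1}(\xi)=4(\xi-1).$$
The maximum is $p_0$ for $\xi\le0$, it is $p_N$ on $[1/B,1]$, and it is $p_{N+1}$ for $\xi\ge1$.

For $0\le t<N$, the maximum on $[2/\alpha_t,6/\alpha_t]$ is $p_{t+1}$. Indeed, $p_0,\dots,p_t$ and $p_{N+1}$ are negative there. If $t+1<N$, then also $p_{t+1}>1-(t+2)/N\ge p_s$ for $t+2\le s\le N$, because $6/B<1/N$.

So the pieces have cells in the order of their indices. The requirements of Section 4.3 hold with $\sigma=B^{-2N}$, $\omega=B^{-N}$ and seed $N$.

*Step 2: The seeded run.* Once the seed is known, $\phi_1-\psi_1\le\mu$ for $\xi\in[0,1]$, and hence at all breakpoints of $\psi_1$. By (4) and Lemma 9, every eligible vertex is a filler node or has $|x_1|>1$. Its cut is a new filler constraint or a new end piece. The run therefore stops after $O(1)$ iterations.

*Step 3: The other run.* While only one end piece is known, Lemma 9 shows that the only piece that can be added is the other end piece. The run cannot stop in this state, by (4) and Lemma 9(iv), because $\phi_1-\psi_1\ge3\mu$ at $\xi=0$ or at $\xi=1$.

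Now suppose that the known pieces are $0,\dots,t$ and $N+1$, with $t<N$. Then $\phi_1=\psi_1$ for $|x|>1$ and at all breakpoints of $\psi_1$ except
$$\xi_t=\frac{5-t/N}{4+\alpha_t}\in\Bigl[\frac3{\alpha_t},\frac5{\alpha_t}\Bigr].$$
By Lemma 9(ii) and (iii), the only piece that can be added is $t+1$. At $\xi_t$ we have $\phi_1-\psi_1\ge4\mu(1-\xi_t)\ge3\mu$, so again the run cannot stop. Thus the pieces $1,\dots,N$ are added in $N$ different iterations. ∎

### 5.2 Polynomial anomalies with four or more objectives

Near the intersection of the designated facets, $\mathcal P$ has the structure of a product of $m$ polygons. We arrange that in one run the errors of different families always have different orders of magnitude, so every cut is a single constraint. In the other run, the last errors of all families are comparable. The cuts then combine all $m$ families and remove the corners of the product one at a time.

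**Theorem 11 (Polynomial anomalies).** *Let $q\ge4$, and let $K\ne K'$ be finite. There is a constant $c$ such that, for every large power of two $N$, some multi-objective linear program with $C=\mathbb R^q_+$, $\Gamma(x)=x$ and $X\subseteq[0,c]^q$ satisfies*
$$k_K(\varepsilon)\le qN+c\quad\text{and}\quad k_{K'}(\varepsilon)\ge\Bigl\lfloor\frac{(N-1)^{\lfloor q/2\rfloor}}{K'}\Bigr\rfloor\qquad\text{for all }0\le\varepsilon\le N^{-3q-1}.$$
*The run with batch size $K$ returns $A$ exactly.*

*Proof.* Write $N=2^r$. Use Section 4 with $m=\lfloor q/2\rfloor\ge2$ and $\{T,T'\}=\{K,K'\}$. Let the run with batch size $K'$ be seeded.

*Step 1: The pieces.* Put $\bar n=n_1+\dots+n_m$ and
$$\nu_i=\langle n_i,\bar n\rangle\in[1,m],\qquad\mu_i=N^{-3m-3i},\qquad\delta=N^{-6m-1},\qquad\eta_i=\frac{\nu_i\delta}{\mu_i}.$$
Then $\varepsilon\le\delta=\mu_m/N$ and $N^{2-3m}\le\eta_i\le m/N$. With $\xi=2N+4Nx$, define for $t=1,\dots,2N+1$
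$$\phi_{i,t}(x)=\begin{cases}\mu_i(2t\xi-t^2),&t\text{ even},\\ \mu_i(2t\xi-t^2-1+\eta_i),&t\text{ odd}.\end{cases}$$

In the variable $\xi$, the cell of an even piece $t$ is $|\xi-t|\le1-\eta_i/2$. The cell of an odd piece $t\in\{3,5,\dots,2N-1\}$ is $|\xi-t|\le\eta_i/2$. We call these $N-1$ odd pieces *thin*. The end pieces are $1$ and $2N+1$.

The requirements of Section 4.3 hold with $\sigma=N^{-3m-1}$, $\omega=N^{-3m}$ and seed $2N$. An $\omega$-neighborhood in $x$ has radius at most $\eta_i/2$ in $\xi$.

*Step 2: The possible errors.* Let $s<t$ be consecutive known pieces of family $i$. Steps 3 and 4 will show that only the following pairs occur there.

| Row | Pair $(s,t)$ | Breakpoint $\xi$ | Maximal piece | $(\phi_i-\psi_i)/\mu_i$ |
|---|---|---|---|---|
| 1 | $t-s=1$ | common end of the cells | already known | $0$ |
| 2 | $t-s=2^j\ge4$ | $(s+t)/2$ | $(s+t)/2$ | $4^{j-1}$ |
| 3 | $t-s=2$, both odd | $s+1$ | $s+1$ | $2-\eta_i$ |
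| 4 | $s=1$, $t=2^j\ge4$ | $\frac{t+1}2-\frac{1-\eta_i}{2(t-1)}$ | $t/2$ | in $[2,t^2]$ |
| 5 | $t-s=2$, both even | $s+1$ | $s+1$ | $\eta_i$ |

In row 4 the breakpoint lies between $t/2+1/3$ and $t/2+1/2$, and the last entry equals $(\xi-t)^2-(\xi-t/2)^2$.

For $1/2\le|x|=O(1)$, the maximal piece is an end piece. There $\phi_i-\psi_i$ is zero if that piece is known, and lies between $\mu_i$ and $O(N^2\mu_i)$ otherwise.

By Lemma 9(ii), a positive error $e_i(v)$ at a vertex is therefore of one of two kinds. It is *small*, equal to $\nu_i\delta$, if it comes from row 5. Otherwise it is *large*, between $\mu_i$ and $O(N^2\mu_i)$.

Suppose that $v$ has a large error, and let $i$ be the least index with one. Then $e_j(v)=O(\mu_i/N)$ for all $j\ne i$. By Lemma 9(iii), the cut at $v$ is the single piece of family $i$ indicated above. By (4), $v$ is eligible.

*Step 3: The run with batch size $K$.* By Lemma 8, each family starts with an end piece, so its next piece is the other end piece. The pair $(1,2N+1)$ has odd members and difference $2^{r+1}$. Splitting it repeatedly according to the table produces only rows 1, 2 and 3.

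Hence the polyhedron stays standard and no small error occurs. Every vertex outside $\mathcal P$ is eligible, and its cut is a new constraint of the system. The run returns $A$ after at most $2mN+O(1)$ iterations.

*Step 4: The run with batch size $K'$ misses all thin pieces.* Each family starts with the seed $2N$. The end pieces create the pairs $(1,2N)$ and $(2N,2N+1)$. Suppose that every selected vertex so far was a filler node or had a large error. Then the polyhedron is standard and no thin piece is known. The only pairs are those of rows 1, 4 and 5, and those of row 2 with even members.

Call a family *complete* if all its pieces other than the thin ones are known. We claim that, while some family is incomplete, the run continues and selects no vertex whose positive errors are all small.

If family $j$ is incomplete, then $\phi_j-\psi_j\ge\mu_j$ somewhere in $[-1,1]$. For a missing even piece $t$ this holds at $\xi=t$, and for a missing end piece it holds at $x=\pm1$. By (4) and Lemma 9(iv), the run continues.

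Now let $i\ne j$, and let $b$ be a breakpoint of $\psi_i$. The set $\{x_i=b,\ \ell_i=\psi_i(b)\}$ meets the current polyhedron in a bounded face. By Lemma 9(iv), this face contains a point with $e_j\ge\mu_j$. It therefore contains a vertex at distance at least $\mu_m/2$ from $\mathcal P$. Different breakpoints give disjoint faces. So if $\psi_i$ has at least $r$ breakpoints, there are $r\ge K'$ such vertices. They all precede any vertex with only small errors, whose distance is $O(\delta)$.

It remains to find such a pair $(i,j)$ whenever a small error occurs. A pair in row 5 arises from $(1,2N)$ only after $r$ splits, so its family has at least $r$ breakpoints. If another family is incomplete, we are done. Otherwise this family is the incomplete one, and any other family is complete and has at least $r$ breakpoints. This proves the claim.

The run thus reaches a standard polyhedron $P^*$ in which every family is complete and no thin piece is known.

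*Step 5: The corners of $P^*$.* Let $\mathbf t\in\{3,5,\dots,2N-1\}^m$. By Lemma 9(iv), the face of $P^*$ on which the pieces $t_i-1$ and $t_i+1$ of every family $i$ are active is nonempty. Choose a vertex $v_{\mathbf t}$ of this face and call it a *corner*. There are $(N-1)^m$ corners, and they satisfy all ordinary constraints by Lemma 9(i). For every thin piece $s$,
$$\ell_{i,s}(v_{\mathbf t})=\mu_i(s-t_i)^2-\nu_i\delta.\tag{5}$$
The function $\sum_i\ell_{i,t_i}$ is nonnegative on $\mathcal P$, has gradient $\bar n+o(1)$, and equals $-\delta\|\bar n\|^2$ at $v_{\mathbf t}$. Since $\|\bar n\|^2\ge2$, we get
$$\operatorname{dist}(v_{\mathbf t},\mathcal P)\ge(1-o(1))\,\delta\|\bar n\|>\varepsilon.\tag{6}$$

*Step 6: Each cut removes at most one corner.* Consider an iteration, at or after $P^*$, in which at least $K'$ corners survive. They are still vertices. Assume inductively that all cuts since $P^*$ are filler constraints or nonnegative combinations of pieces.

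Filler cuts remove no corner. Let $v$ be any other selected vertex. It satisfies the ordinary constraints by Lemma 9(i). The selection rule and (6) give $\|z^v\|\ge(1-o(1))\delta\|\bar n\|$.

A thin piece $s$ exceeds the maximum of its two neighbors by $\mu_i(\eta_i-2|\xi-s|)$. Since $v\in P^*$, it violates at most one piece of each family $i$, and by at most $\nu_i\delta$. Hence $v+z'\in\mathcal P$ for some $z'=(1+o(1))\delta\bar n$. The projection inequality gives
$$\|z'-z^v\|^2\le\|z'\|^2-\|z^v\|^2=o(\delta^2),$$
so $z^v=\delta(\bar n+o(1))$.

By Lemma 3, $z^v$ is a positive combination of gradients of violated pieces. The vectors $n_1,\dots,n_m$ are independent and sum to $\bar n$. So $v$ violates a thin piece $s_i$ in every family, and its cut is
$$\sum_{i=1}^m\theta_i\,\ell_{i,s_i}\ge0,\qquad\theta_i=(1+o(1))\delta.$$
By (5), at any corner $v_{\mathbf t}$ with $\mathbf t\ne(s_1,\dots,s_m)$ the left side is at least $(4-o(1))\delta\mu_m-O(\delta^2)>0$.

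Each such iteration therefore removes at most $K'$ corners. By (6) the run cannot stop while a corner survives, so it takes at least $\lfloor(N-1)^m/K'\rfloor$ iterations. ∎

**Corollary 12 (Sharp order of the anomaly).** *Fix $q\ge4$ and finite batch sizes $K\ne K'$. Among problems with $C=\mathbb R^q_+$ and $k_K(0)\le k$, the largest value of $k_{K'}(0)$ is $\Theta(k^{\lfloor q/2\rfloor})$ as $k\to\infty$.*

*Proof.* For the upper bound, apply Theorem 5 with $F_0=q+1$. For the lower bound, apply Theorem 11 with the largest power of two $N$ such that $qN+c\le k$. ∎

**Remark 13 (The reduction factor).** Fix $q\ge4$ and a finite batch size of at least 2. Theorem 11 gives problems with $\rho=O(N^{1-\lfloor q/2\rfloor})$ and problems with $\rho=\Omega(N^{\lfloor q/2\rfloor-1})$. This is consistent with the rate in [1, Theorem 7]. It is also consistent with [1, Remark 9], where a batch and a single cut are compared on the same polytope. That comparison cannot be iterated, because the two resulting polytopes have different vertices and so generate different cuts.

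## 6. Conclusion

The inequalities $1\le\rho\le K$ hold for all problems only when there are two objectives. With three objectives both can fail by unbounded factors. With four or more, the iteration counts of two fixed finite batch sizes can differ by the power $\lfloor q/2\rfloor$, and for exact solution this is the worst possible. The examples are tailored to the two batch sizes, and they do not show that anomalies are common in practice.

The following questions remain open.

1. For positive tolerances, Theorem 5 contains the factor $\log^{q-1}(2+\Delta/\varepsilon)$. Theorem 10 shows only that a factor of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ is necessary. What is the correct factor?
2. Our examples change with $N$. Can two batch sizes have different convergence exponents on one fixed problem as $\varepsilon\to0$?
3. Theorem 11 uses cuts that combine several facets. How large can the anomalies be for linear problems if every cut is required to define a facet of the upper image?
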